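# HOMOSKEDASTIC PROJECTIONS, NORMALITY, AND THE EFFICIENCY OF TWO ESTIMATORS OF THE SINGLE-INDEX MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xia (2006) showed that, with independent errors, the refined outer product of gradients estimator of a single index is never more efficient than the refined minimum average variance estimator, and that the two agree under a normal design. We obtain a converse from a characterization of the normal distribution. If X has finite second moments and Cov(X | BᵀX) is nonrandom and of rank at least two for every B in some open set of matrices, then X is normal. No density and no linearity of regression are assumed. For rank one, which includes two covariates, the same conclusion holds when the condition is imposed in all directions and X has a positive continuous density with polynomial decay. Consequently, for every nonnormal design with a density and at least three covariates, the first estimator loses efficiency on an open dense set of indices, for every link with nonvanishing derivative.

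## 1. INTRODUCTION

Consider the single-index model

$$Y=g(\theta_0^\top X)+\varepsilon, \tag{1}$$

where X is a q-dimensional covariate, |θ₀| = 1, and the link g is unknown. Building on Hristache, Juditsky, and Spokoiny (2001) and Xia, Tong, Li, and Zhu (2002), Xia (2006) derived the limiting distributions of two estimators of θ₀, called rOPG and rMAVE. His Corollary 4.3 ranks them and shows that they are equally efficient when X is normal. For which other designs is this so? As Section 2 explains, this amounts to asking which designs have a nonrandom conditional covariance Cov(X | θᵀX).

The same question lies under much of dimension reduction. Two assumptions on the design are standard there (Li, 1991; Cook and Weisberg, 1991; Ma and Zhu, 2012). The *linearity condition* says that E(X | BᵀX) is affine in BᵀX. The *constant variance condition* says that Cov(X | BᵀX) is nonrandom. Because B is unknown, both are commonly imposed for all B.

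The meaning of the first condition is well understood: it holds for all B exactly when X is elliptical (Hardin, 1982; Eaton, 1986). Among elliptical laws the second condition selects the normal (Kelker, 1970). The other characterizations by conditional variances known to us also assume linear regression; see Bryc (1995). Some methods, such as those of Dong and Li (2010), drop linearity but retain constant variance. We know of no description of the designs that satisfy the constant variance condition alone. For a single B it says nothing about the regression function. The difficulty is that the condition involves the square of this unknown function, so it does not become a linear equation for the characteristic function.

In this paper we show that, when the conditional covariance has rank at least two, constant variance on any open set of matrices forces normality, and hence linearity. Only second moments are needed. The rank one case requires a different argument. We settle it for positive continuous densities with polynomial decay, with the condition imposed in all directions. We also show that a log-concave design of dimension at least three has nearly normal projections if rOPG is nearly efficient at every index, uniformly in the dimension.

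Both main proofs study tail expectations of θᵀX as convex functions of θ. Their Hessians are multiples of conditional covariances. For rank at least two, constant variance makes all these Hessians proportional, which is an overdetermined condition. For rank one, it makes the associated planar convex sets move by a hyperbolic version of curve shortening, and we analyze this motion in the tails of X.

The rest of the paper is organized as follows. Section 2 recalls the estimators. Section 3 gives the characterizations, and Section 4 applies them to the efficiency comparison. All proofs are in Section 5.

## 2. THE TWO ESTIMATORS

Both methods fit local linear regressions with the weights $K_h\{\theta^\top(X_i-X_j)\}$, where θ is the current estimate. The rOPG method fits an unrestricted gradient at each $X_j$ and updates θ to the leading eigenvector of the averaged outer products. The rMAVE method restricts the gradients to a common direction and updates that direction by weighted least squares.

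Suppose that ε is independent of X and has variance σ² > 0. Write $g'=g'(\theta_0^\top X)$ and $W=\mathrm{Cov}(X\mid\theta_0^\top X)$. Under the conditions of Xia (2006), the asymptotic covariance matrices are

$$\Sigma_{\rm rOPG}=\frac{\sigma^2E(g'^2W^+)}{(Eg'^2)^2},\qquad \Sigma_{\rm rMAVE}=\sigma^2\{E(g'^2W)\}^+, \tag{2}$$

where ⁺ denotes the Moore–Penrose inverse. Our efficiency results are statements about these two matrices. Call g *admissible* at θ₀ if g′ ≠ 0 almost surely and the expectations in (2) are finite.

If X has a density, the range of W is almost surely the orthogonal complement of θ₀. Put $\pi=g'^2/Eg'^2$ and $\bar W=E(\pi W)$. Expanding the product gives

$$\Sigma_{\rm rOPG}-\Sigma_{\rm rMAVE}=\frac{\sigma^2}{Eg'^2}\,\bar W^+E\{\pi(W-\bar W)W^+(W-\bar W)\}\bar W^+. \tag{3}$$

Thus, for an admissible link, the two matrices agree if and only if W is nonrandom.

## 3. CHARACTERIZATIONS OF THE NORMAL DISTRIBUTION

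Throughout, E|X|² < ∞, and "nonrandom" means almost surely equal to a constant that may depend on B. Normal laws are allowed to be singular.

**THEOREM 3.1.** *Let d ≥ 1. Suppose that, for every B in a nonempty open set of q × d matrices, Cov(X | BᵀX) is nonrandom and has rank at least two. Then X is normal.*

If X has a density and d ≤ q − 2, the rank assumption holds automatically. The converse of the theorem is the familiar fact that normal conditional covariances are nonrandom.

*Remark 3.1.* Some assumption on the rank is necessary. Let T have a nonatomic law on a compact perfect set of algebraically independent numbers (Mycielski, 1964), and let $X=(T,T^2,\dots,T^q)^\top$. Fix θ ≠ 0. Suppose that θᵀX takes equal values within each of k disjoint pairs of points of the set. Then these 2k numbers, together with θ, generate a field of transcendence degree at most k + q. Hence k ≤ q, and θᵀX determines T outside a finite set. So Cov(X | θᵀX) = 0 for every θ ≠ 0.

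For rank one we use the following condition.

(C1) [Design] X has a continuous density f with $f(x)\le C(1+|x|)^{-q-3}$, and the set {f > 0} is connected.

**THEOREM 3.2.** *Let q = 2. Suppose that (C1) holds and that Cov(X | θᵀX) is nonrandom for every θ ≠ 0. Then X is normal, provided that at least one of the following holds:*

*(i) no projection θᵀX with θ ≠ 0 is bounded;*

*(ii) E exp(λ|X|) < ∞ for all λ.*

**COROLLARY 3.3.** *Let 1 ≤ d < q, and suppose that (C1) holds with f > 0 everywhere. Then Cov(X | BᵀX) is nonrandom for all q × d matrices B of rank d if and only if X is normal.*

Under (C1), Theorem 3.2 leaves one planar case undecided: a law supported in a strip that also fails (ii). We do not know whether such a law can have constant conditional variances.

## 4. EFFICIENCY COMPARISON

**THEOREM 4.1.** *Suppose that X has a density and is not normal. If q ≥ 3, there is an open dense set of unit vectors θ₀ at which Σ_rOPG − Σ_rMAVE is nonzero and positive semidefinite for every admissible link. If q = 2 and (C1) holds with (i) or (ii), the same is true on a nonempty open set of unit vectors.*

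The next result shows that, for log-concave designs, this conclusion is stable and does not weaken as the dimension grows.

**THEOREM 4.2.** *For every k ≥ 3 and η > 0 there is δ = δ(k, η) > 0 with the following property. Let X have a log-concave density in any dimension q ≥ k. Suppose that, for the link g(u) = u and every unit vector θ₀,*

$$\Sigma_{\rm rOPG}\le(1+\delta)\Sigma_{\rm rMAVE}.$$

*Then every k-dimensional affine image of X with mean zero and identity covariance is within η of N(0, I_k) in total variation.*

The proof gives no rate for δ. Hall and Li (1993) and Leeb (2013) showed that, for many high-dimensional designs, linearity and constant variance hold approximately in most directions. Theorem 4.2 describes what happens when approximate constancy is required in every direction.

## 5. PROOFS

We center all random vectors. For a centered variable U with finite variance, let Q(s) be its upper s-quantile, and let $S(s)=\int_0^sQ$. We use the following standard facts. First,

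$$S(s)=\max\{E(U\xi):0\le\xi\le1,\ E\xi=s\}. \tag{4}$$

Second, S(0) = S(1) = 0, with $S=o(s^{1/2})$ and $Q=o(s^{-1/2})$ as s → 0, and similarly at s = 1. Third, suppose that U has a density $f_U$. Then the maximum in (4) is attained at ξ = I{U > Q(s)}, the function $\rho=f_U\circ Q$ is positive almost everywhere, and

$$-dQ=ds/\rho+\text{a nonnegative singular measure}. \tag{5}$$

We state six lemmas, prove the theorems, and then prove the lemmas.

**LEMMA 5.1.** *Let r be continuous on [0,1], positive on (0,1), and zero at both ends. If r′ is locally absolutely continuous and rr″ = −κ for a constant κ, then κ > 0 and r′ is the upper quantile function of N(0, κ).*

In the next two lemmas, (T, Z) ∈ ℝ × ℝ² has finite second moments, $U_t=T+t^\top Z$, and Ω is an open disc in ℝ². We assume that, for some v₀ > 0,

$$\mathrm{Cov}(Z\mid U_t)=V(t)\ge v_0I\quad\text{is nonrandom for almost every }t\in\Omega. \tag{6}$$

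Let $H_n(t)$ be the expected maximum of n independent copies of $U_t$. The use of expected order statistics to identify a law goes back to Hoeffding (1953).

**LEMMA 5.2.** *Under (6), for almost every t the variable $U_t$ has a density $f_t$, with distribution function $F_t$, and $\int_\Omega\int f_t^2\,dx\,dt<\infty$. For n ≥ 2, the distributional Hessian of $H_n$ on Ω is the integrable function*

$$\nabla^2H_n(t)=w_n(t)V(t),\qquad w_n(t)=n(n-1)\int F_t^{n-2}f_t^2\,dx .$$

**LEMMA 5.3.** *Under (6), the vector (T, Z) is normal with nonsingular covariance.*

The next two lemmas concern q = 2 and assume (C1) and constant variance in every direction. Here t is an angle, $e_t=(\cos t,\sin t)^\top$, and $\dot e_t=(-\sin t,\cos t)^\top$. Let Q(t,s), S(t,s), and ρ(t,s) be the functions above for $U=e_t^\top X$, and put

$$c(t)^2=\mathrm{Var}(\dot e_t^\top X\mid e_t^\top X),\qquad \Gamma=\int_0^\pi c^2\,dt .$$

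**LEMMA 5.4.** *The function c is positive, continuous, and π-periodic. For 0 < s < 1, ρ is positive and continuous, Q is continuously differentiable, S is twice continuously differentiable in t, and*

$$\partial_sQ=-1/\rho,\qquad \partial_t^2S+S=c^2\rho . \tag{7}$$

*Moreover,*

$$\int_0^{2\pi}\{Q^2-(\partial_tQ)^2+2c^2\log\rho\}\,dt\quad\text{does not depend on }s. \tag{8}$$

Every nonzero finite even measure on the circle without atoms is the cone-volume measure of an origin-symmetric convex body (Böröczky, Lutwak, Yang, and Zhang, 2013, Thm. 1.1). Applied to c²dt/2, this gives a positive π-periodic function h with

$$h(h''+h)=c^2 .$$

It is twice continuously differentiable because c is continuous. For 2π-periodic φ define

$$\langle\varphi\rangle=\frac1{2\Gamma}\int_0^{2\pi}\varphi c^2dt,\qquad A(\varphi)=\frac1{2\Gamma}\int_0^{2\pi}(\varphi^2-\varphi'^2)\,dt,\qquad D(\varphi)=\langle\varphi/h\rangle^2-A(\varphi).$$

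Lemma 5.8 shows that the quadratic form D is nonnegative. We apply A and D to S and Q as functions of t, with s fixed. Put

$$R(s)=\langle S/h\rangle=\langle h\rho\rangle,\qquad G=R\langle1/(h\rho)\rangle-1,\qquad P=\log R-\langle\log(h\rho)\rangle .$$

The two expressions for R agree by (7) and integration by parts. Jensen's inequality gives 0 ≤ P ≤ log(1 + G) ≤ G. The nonnegative quantity

$$\mathcal E=\tfrac12D(Q)+P$$

will measure the departure from normality at level s.

Let τ = log(1/s), and let $K_\tau$ be the convex body with support function S(·,s)/s. These are the zonoid regions of Koshevoy and Mosler (1997). They increase with τ. For a function ψ of s, write $\bar\psi(s)=2s^{-2}\int_0^s(s-r)\psi(r)\,dr$.

**LEMMA 5.5.** *For 0 < s < 1/2 we have 0 < R′ ≤ R/s and, for a constant c₀,*

$$\mathcal E=\tfrac12R'^2+\log R+c_0,\qquad \mathcal E'=-GR'/R,\qquad D(S)/s^2\ge2\mathcal E-3\bar G. \tag{9}$$

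*As τ → ∞,*

$$\mathrm{area}(K_\tau)=\Gamma A(S)/s^2=2\Gamma\tau+O(\log\tau). \tag{10}$$

**LEMMA 5.6.** *Let $f_n$ and f be densities with finite second moments such that $\int(1+|x|^2)|f_n-f|\to0$. Fix θ ≠ 0 and b. Suppose that there are constants $a_n$ such that $\mathrm{Var}(b^\top X\mid\theta^\top X)-a_n\to0$ in probability when X has density $f_n$. Then Var(bᵀX | θᵀX) is nonrandom under f.*

**Proof of Theorem 3.1.** Let W(B) = E Cov(X | BᵀX). For fixed b, the number bᵀW(B)b is the infimum of E{bᵀX − γ(BᵀX)}² over bounded Lipschitz functions γ. It is therefore upper semicontinuous in B.

Let N range over the q × 2 matrices formed by two coordinate vectors, and let j range over the positive integers. The sets {B : NᵀW(B)N ≥ I/j} are closed. They cover the given open set, because a positive semidefinite matrix of rank at least two has a nonsingular 2 × 2 principal submatrix. By Baire's theorem we may shrink the open set so that one N and one j work throughout.

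Let d = 1. For each θ in the open set, apply Lemma 5.3 to T = θᵀX and Z = NᵀX, with t near zero. Thus θᵀX is normal for all θ in an open set. This set contains a basis, so X has all exponential moments and its characteristic function is entire. That function agrees on an open set with the characteristic function of N(0, Cov X). Hence X is normal.

Let d > 1, and proceed by induction. Write B = (B₁, θ), and take the open set to be a product 𝒪₁ × 𝒪₂. Fix B₁ and θ. By Fubini's theorem, for almost every y the conditional law of (θᵀX, NᵀX) given B₁ᵀX = y satisfies (6) on a small disc, with

$$V(t)=N^\top W(B_1,\theta+Nt)N .$$

By Lemma 5.3 this law is normal with a nonsingular covariance Σ(y). The normal conditioning formula shows that $z^\top V(t)^{-1}z$ is the value of the quadratic form Σ(y)⁻¹ at (−tᵀz, z). As t and z vary, these vectors are dense in an open subset of ℝ³. Hence Σ(y) does not depend on y.

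It follows that Var(θᵀX | B₁ᵀX) is nonrandom for every θ ∈ 𝒪₂. The matrices θθᵀ with θ ∈ 𝒪₂ span the symmetric matrices, so Cov(X | B₁ᵀX) is nonrandom. It dominates W(B) and so has rank at least two. This holds for every B₁ ∈ 𝒪₁, and the induction hypothesis applies. ∎

**Proof of Theorem 3.2.** Let L(τ) be the diameter of $K_\tau$. We distinguish two cases. The distinction is modeled on Wang's (2011) dichotomy for convex ancient solutions of mean curvature flow, but the proof uses integral estimates only.

*Case 1: L(τ)² = O(τ).* We show that X is normal. For large τ, the ratio R/s is bounded below and is $O(\tau^{1/2})$. Hence ζ = −log R satisfies ζ = τ + O(log τ). By (9), $\mathcal E=O(\tau)$ and $R'^2\ge2\zeta-2c_0$. Therefore dζ/dτ = sR′/R lies between a positive constant and 1. Also, by (9),

$$d\mathcal E/d\zeta=G .$$

By (7) and Lemma 5.8, GA(S) ≥ γD(S) for a constant γ > 1. Fix 1 < κ < γ₁ < γ. By (9) and (10), for large ζ,

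$$G+C\bar G/\zeta\ge\gamma_1\mathcal E/\zeta . \tag{11}$$

Let $J=\int_{\zeta_0}^\infty\mathcal E\zeta^{-\kappa-1}d\zeta$, which is finite. Integration by parts gives

$$\int_{\zeta_0}^\infty G\zeta^{-\kappa}d\zeta\le\kappa J .$$

As functions of τ, we have $\bar G(\tau)\le2\int_0^\infty G(\tau+x)e^{-x}dx$. Also $\tau^{-\kappa}\le(1+x)^\kappa(\tau+x)^{-\kappa}$ for τ ≥ 1. Since ζ is comparable to τ, and dζ to dτ, Tonelli's theorem gives

$$\int_{\zeta_0}^\infty\bar G\zeta^{-\kappa}d\zeta\le C\int_{\zeta_0}^\infty G\zeta^{-\kappa}d\zeta ,$$

with C independent of the large number ζ₀. Multiplying (11) by $\zeta^{-\kappa}$ and integrating, we obtain

$$\gamma_1J\le\kappa(1+C/\zeta_0)J .$$

Thus J = 0 for large ζ₀. Because 𝓔 is nonnegative and nondecreasing in ζ, it vanishes for all s < 1/2.

Now P = 0, so hρ = R for s < 1/2. The symmetry ρ(t + π, s) = ρ(t, 1 − s) and continuity extend this to all s. By (7), RR″ = −1 and ∂ₛQ = hR″. Lemma 5.1 shows that every $e_t^\top X$ is normal.

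*Case 2: lim sup L(τ)²/τ = ∞.* We show that both (i) and (ii) fail. Take τ₀ large such that $\delta=\tau_0^{1/2}/L(\tau_0)$ is small. Write L₀ = L(τ₀) and ε = δ + (log τ₀)/τ₀. Rotate the axes so that a diameter of $K_{\tau_0}$ is horizontal. The constants below do not depend on τ₀ or on this rotation.

Let τ₀ ≤ τ ≤ 3τ₀. The body $K_\tau$ contains a horizontal segment of length L₀. By (10), its height is at most 2 area$(K_\tau)$/L₀ ≤ Cδ²L₀. Let l(τ) ≥ L₀ be its horizontal width. Put y = S/s, I = {t : |cos t| ≥ δ}, and

$$\Lambda(\tau)=\int_I\frac{c^2y}{|\cos t|}\,dt .$$

For t ∈ I, the width y(t) + y(t + π) equals l|cos t|{1 + O(δ)}. Hence

$$\Lambda=\Gamma l\{1+O(\delta)\}. \tag{12}$$

By (7), the radius of curvature of $K_\tau$ is r = c²ρ/s, and $\partial_\tau Q=c^2/r$. The normals in I correspond to two boundary arcs, whose heights add up to

$$w=\int_I r|\cos t|\,dt .$$

By the supporting line inequality, the abscissas on each arc are within CδL₀ of the corresponding horizontal extreme of $K_\tau$. The quadrilateral spanned by the four endpoints therefore has area lw/2 + O(δ³L₀²), and δ³L₀² = δτ₀. It lies in $K_\tau$, so lw ≤ 4Γτ(1 + Cε). The Cauchy–Schwarz inequality now gives

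$$\int_I\frac{c^2\,\partial_\tau Q}{|\cos t|}\,dt=\int_I\frac{c^4}{r|\cos t|}\,dt\ge\frac1w\Big(\int_Ic^2dt\Big)^2\ge(1-C\varepsilon)\frac{\Gamma l}{\tau}. \tag{13}$$

We have

$$\partial_\tau y=y-Q=\int_0^\infty\partial_\tau Q(t,\tau+x)e^{-x}dx ,$$

with a positive integrand. Apply (13) for 0 ≤ x ≤ τ₀, and use (12) and the monotonicity of l. This gives Λ′ ≥ (1 − Cε)Λ/τ on [τ₀, 2τ₀]. Hence

$$L(2\tau_0)\ge2(1-C\varepsilon)L(\tau_0). \tag{14}$$

If ε is small enough, (14) shows that δ is multiplied by at most 0.8 when τ₀ is doubled. We may therefore iterate (14), and the successive values of ε are summable. It follows that L(τ) ≥ aτ for some a > 0 and all large τ.

By (10), the minimal width of $K_\tau$ is then bounded by a constant C₁. The sets of directions in which $K_\tau$ has width at most C₁ are nonempty, compact, and decreasing, so they share a direction. Since y(t, τ) increases to the essential supremum of $e_t^\top X$, the projection in that direction is bounded. Thus (i) fails.

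Finally, if E exp(λ|X|) < ∞, Jensen's inequality gives y ≤ (τ + C)/λ. This contradicts L(τ) ≥ aτ when λ > 2/a. Thus (ii) fails. ∎

**Proof of Corollary 3.3.** Only the case d = q − 1 ≥ 2 is not covered by the two theorems. By continuity, the variance of the normalized restriction of f to a line depends only on the direction of the line. Theorem 3.2(i) shows that the normalized restriction of f to every affine plane is normal. Its covariance is determined by its variances along lines, so it is the same for parallel planes. Thus Cov(X | B₁ᵀX) is nonrandom and of rank two for every q × (q − 2) matrix B₁ of full rank. Apply Theorem 3.1. ∎

**Proof of Theorem 4.1.** Let ℋ be the set of unit vectors θ for which Cov(X | θᵀX) is nonrandom. Suppose that θₙ ∈ ℋ and θₙ → θ. Choose rotations Oₙ → I with Oₙθₙ = θ. The densities of OₙX converge as required in Lemma 5.6, so θ ∈ ℋ. Thus ℋ is closed.

If q ≥ 3, ℋ has empty interior by Theorem 3.1. If q = 2, it is a proper subset of the circle by Theorem 3.2. The conclusions follow from (3). ∎

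**Proof of Theorem 4.2.** Work on the orthogonal complement of θ₀, and put $M=\bar W^{-1/2}W\bar W^{-1/2}$. Then EM = I and EM⁻¹ ≤ (1 + δ)I. For a unit vector a, let ξ = aᵀMa. Since 1/ξ ≤ aᵀM⁻¹a,

$$(E|\xi-1|)^2\le E\xi\cdot E\{(\xi-1)^2/\xi\}\le\delta .$$

Hence, for all b and all θ ≠ 0,

$$E\big|\mathrm{Var}(b^\top X\mid\theta^\top X)-E\,\mathrm{Var}(b^\top X\mid\theta^\top X)\big|\le\delta^{1/2}\,\mathrm{Var}(b^\top X). \tag{15}$$

This property passes to affine images of X.

If the theorem were false, there would be standardized log-concave densities fₙ on ℝᵏ that satisfy (15) with δₙ → 0 and stay at distance at least η from N(0, I_k). Such densities have a common bound $Ce^{-a|x|}$ with a > 0. Moreover, weak convergence of log-concave densities to a density implies convergence in an exponentially weighted L¹ norm (Cule and Samworth, 2010, Prop. 2). So a subsequence converges to a standardized density f as in Lemma 5.6.

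By that lemma, the conditional covariances under f are nonrandom for every θ. They have rank k − 1 ≥ 2. Theorem 3.1 shows that f is standard normal, a contradiction. ∎

### 5.1. Proofs of the Lemmas

**Proof of Lemma 5.1.** If κ ≤ 0, then r is convex and cannot be positive. Next, r′² + 2κ log r has derivative zero, so r = C exp{−r′²/(2κ)}. Thus r′ decreases from +∞ to −∞. The law with upper quantile function r′ has density 1/|r″| = r/κ at x = r′(s). This is proportional to exp{−x²/(2κ)}. ∎

**Proof of Lemma 5.2.** Take independent copies $O_i=(T_i,Z_i)$, and put $U_{it}=T_i+t^\top Z_i$ and Δ = Z₁ − Z₂. Let $k_\varepsilon$ be the N(0, ε²) density. Integrating first in the direction of Δ gives

$$|\Delta|\int_\Omega k_\varepsilon(U_{1t}-U_{2t})\,dt\le\mathrm{diam}\,\Omega . \tag{16}$$

By (6), $E(|\Delta|^2\mid U_{1t},U_{2t})\ge4v_0$. Multiplying (16) by |Δ| and taking expectations, we obtain

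$$\int_\Omega\frac1{2\pi}\int|Ee^{i\omega U_t}|^2e^{-\varepsilon^2\omega^2/2}\,d\omega\,dt=\int_\Omega Ek_\varepsilon(U_{1t}-U_{2t})\,dt\le\frac{E|\Delta|\,\mathrm{diam}\,\Omega}{4v_0}.$$

Monotone convergence and Plancherel's theorem prove the first assertion. In particular, the law of (T, Z) has no atoms.

Let ℓ = {t ∈ Ω : U₁ₜ = U₂ₜ}. This set is a segment or is empty, almost surely. We claim that, for Borel Ψ ≥ 0,

$$E\int_\ell\Psi(t,O_1,O_2)\,d\,\mathrm{length}=\int_\Omega\int E(|\Delta|\Psi\mid U_{1t}=x,U_{2t}=x)f_t(x)^2\,dx\,dt, \tag{17}$$

where the conditional law on the right is the product of the two conditional laws.

To prove (17), consider the measures $k_\varepsilon(U_{1t}-U_{2t})\,dt\,\Pr(dO_1)\Pr(dO_2)$. Their masses are bounded. Let φ, a, and b be continuous with compact support, and put $a_t(x)=E\{a(O_1)\mid U_{1t}=x\}$, with $b_t$ defined similarly. The integral of φ(t)a(O₁)b(O₂) is

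$$\int_\Omega\varphi(t)\int\{k_\varepsilon*(a_tf_t)\}\,b_tf_t\,dx\,dt .$$

It converges to $\int\varphi\int a_tb_tf_t^2$, because the inner integral converges and is bounded by $C\int f_t^2$. By the Stone–Weierstrass theorem, the measures converge against all continuous functions with compact support. Test them against |Δ|Ψ, with Ψ such a function. The limit is the right side of (17). By (16) and dominated convergence, it is also the left side. Both sides are Radon measures, so (17) holds for Borel Ψ ≥ 0.

Take $\Psi=\Pr(U_{3t}=U_{1t}\mid O_1)$ in (17). The right side is zero. So, almost surely, no three of the affine functions $t\mapsto U_{it}$ agree along a segment in Ω. The distributional Hessian of their maximum is therefore a sum over pairs. The pair (1,2) contributes ΔΔᵀ/|Δ| times length measure on the part of ℓ where U₁ₜ exceeds the other n − 2 functions.

Take expectations, and apply (17) to the quadratic forms of $\Psi=F_t(U_{1t})^{n-2}\Delta\Delta^\top/|\Delta|$. Given U₁ₜ = U₂ₜ = x, the vectors Z₁ and Z₂ have the same mean, so ΔΔᵀ has conditional expectation 2V(t). Summing over the n(n − 1)/2 pairs proves the formula. ∎

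**Proof of Lemma 5.3.** Write H = H₂ and w = w₂. We have $v_0I\le V\le EZZ^\top$ and 0 < wₙ ≤ n(n − 1)w/2. Lemmas 5.2 and 5.7 show that each ratio wₙ/w is constant almost everywhere.

Let $Q_t$, $S_t$, and $\rho_t$ belong to $U_t$. A change of variable and an integration by parts give

$$w_n=n(n-1)\int_0^1(1-s)^{n-2}\rho_t\,ds,\qquad H_n=n(n-1)\int_0^1(1-s)^{n-2}S_t\,ds .$$

An integrable function on (0,1) is determined by its moments. Hence there is a function r, positive almost everywhere, such that

$$\rho_t(s)=w(t)r(s) \tag{18}$$

for almost every (t, s). For the same reason, for every smooth φ with compact support in Ω,

$$\int S_t(s)\nabla^2\varphi\,dt=r(s)\int H\,\nabla^2\varphi\,dt$$

for almost every s. The left side is continuous in s, and H is not affine. So r has a continuous version, and the identity holds for all s. Therefore

$$S_t(s)=r(s)H(t)+a(s)+t^\top b(s). \tag{19}$$

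The functions H, 1, t₁, t₂ are linearly independent. Hence r, a, and the entries of b are fixed linear combinations of four functions $S_{t^{(j)}}$, and the points $t^{(j)}$ can be chosen outside any given null set. In particular, r is locally Lipschitz and obeys the same endpoint bounds as S. The derivatives r′, a′, and b′ are square integrable.

By (5) and (18), 1/r is locally integrable on (0,1). A Lipschitz function with this property has no zero. Thus r > 0 on (0,1).

We next show that the singular part in (5) vanishes. Take t such that (6) and (18) hold, $U_t$ has a density, and ∇H is differentiable with derivative wV. Almost every t qualifies. By (4), $E[Z\,I\{U_t>Q_t(s)\}]$ is a subgradient of $t\mapsto S_t(s)$, and hence is its gradient. Differentiating (19) in s gives

$$E\{Z\mid U_t=Q_t(s)\}=r'\nabla H+b'=\nabla_tQ_t(s).$$

The variance decomposition is therefore

$$EZZ^\top=V+\int_0^1\nabla_tQ_t\,(\nabla_tQ_t)^\top ds .$$

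On the other hand, differentiate $EU_t^2=\int_0^1(r'H+a'+t^\top b')^2ds$ twice in t. This gives

$$EZZ^\top=wV\int_0^1Q_tr'\,ds+\int_0^1\nabla_tQ_t\,(\nabla_tQ_t)^\top ds .$$

Comparing the two expressions and integrating by parts,

$$1=w\int_0^1Q_tr'\,ds=\int_0^1wr\,(-dQ_t).$$

The boundary terms vanish by the endpoint bounds. By (5) and (18), the absolutely continuous part of −dQₜ already contributes 1 to the last integral. Since r > 0, the singular part is zero.

Thus, for almost every t, $Q_t$ is locally absolutely continuous and $Q_t'=-1/\{w(t)r\}$. Since r′ is a linear combination of four such functions, rr″ is constant. By Lemma 5.1, r′ is a normal quantile function, and $Q_t$ is an affine function of it. So $U_t$ is normal for almost every t, and by continuity for every t ∈ Ω.

The linear forms of (T, Z) are now normal on an open cone. This cone contains a basis, so the characteristic function is entire, and (T, Z) is normal by analytic continuation. If its covariance were singular, conditioning on a nondegenerate $U_t$ would leave rank at most one, contrary to (6). ∎

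**Proof of Lemma 5.4.** For j = 0, 1, 2 let

$$p_j(t,x)=\int y^jf(xe_t+y\dot e_t)\,dy .$$

By (C1), these functions are bounded and continuous, and for each t the set {x : p₀(t,x) > 0} is an open interval. On 𝒰 = {p₀ > 0}, put v = p₁/p₀. Constant variance says that p₂ = p₁²/p₀ + c²p₀ on 𝒰. This gives the assertions about c.

The t-derivatives of $e_t^\top X$ and $\dot e_t^\top X$ are $\dot e_t^\top X$ and $-e_t^\top X$. Differentiating expectations of test functions therefore gives, in the sense of distributions,

$$\partial_tp_0+\partial_xp_1=0,\qquad \partial_tp_1+\partial_xp_2=-xp_0 . \tag{20}$$

Hence $\int_x^\infty p_0$ and $\int_x^\infty p_1$ are continuously differentiable. Their t-derivatives are p₁ and $p_2-\int_x^\infty zp_0(t,z)\,dz$, respectively. The implicit function theorem gives ∂ₜQ = v(t, Q) and ∂ₛQ = −1/ρ. From $S=sQ+\int_Q^\infty\Pr(e_t^\top X>x)\,dx$ we get $\partial_tS=\int_Q^\infty p_1\,dx$. Thus, at x = Q,

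$$\partial_t^2S=p_2-S-p_1v=c^2\rho-S .$$

This proves (7).

For (8), we first show that, on 𝒰,

$$\partial_tv+\partial_x\{v^2/2+c^2\log p_0+x^2/2\}=0 . \tag{21}$$

We use the commutator method of Constantin, E, and Titi (1994). Let p = (p₀, p₁). The Fourier transforms of p₀ and p₁ in x are obtained by evaluating at $\omega e_t$ the transforms of f and of f times the coordinates. These functions are square integrable. Plancherel's theorem, polar coordinates, and $|e^{i\omega z}-1|^2\le2|\omega z|$ give

$$\int_0^{2\pi}\!\!\int|p(t,x+z)-p(t,x)|^2\,dx\,dt\le C|z| . \tag{22}$$

Let a superscript ε denote mollification in x at scale ε. Put

$$v_\varepsilon=p_1^\varepsilon/p_0^\varepsilon,\qquad m_\varepsilon=(p_1^2/p_0)^\varepsilon-(p_1^\varepsilon)^2/p_0^\varepsilon .$$

By (20), $p^\varepsilon$ is continuously differentiable. On a compact subset of 𝒰, for small ε,

$$\partial_tv_\varepsilon+\partial_x\{v_\varepsilon^2/2+c^2\log p_0^\varepsilon\}=-\{(xp_0)^\varepsilon+\partial_xm_\varepsilon\}/p_0^\varepsilon .$$

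A second-order Taylor expansion and (22) show that $m_\varepsilon$ has L¹ norm O(ε) on that set. Uniform continuity gives $\partial_xp_0^\varepsilon=o(1/\varepsilon)$ uniformly there. So, for any test function φ,

$$\iint m_\varepsilon\,\partial_x(\varphi/p_0^\varepsilon)\,dx\,dt\to0 .$$

Letting ε → 0 proves (21).

By (21), the continuous differential form $v\,dx-(v^2/2+c^2\log p_0+x^2/2)\,dt$ is closed. Its integrals along the homotopic closed curves x = Q(t,s), 0 ≤ t ≤ 2π, are therefore equal. Along these curves dx = v dt and v = ∂ₜQ. This gives (8). ∎

**Proof of Lemma 5.5.** We have R′ = ⟨Q/h⟩ and

$$R''=-\langle1/(h\rho)\rangle=-(1+G)/R .$$

Also R(s) = R(1 − s), because S(t + π, s) = S(t, 1 − s). So R is strictly concave and symmetric, and 0 < R′ ≤ R/s on (0, 1/2). By (8), for a constant c₀,

$$A(Q)=-2\langle\log(h\rho)\rangle-2c_0 . \tag{23}$$

Substituting this into D(Q) = R′² − A(Q) gives the first identity in (9). Differentiation gives the second.

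Write A(·,·) for the bilinear form of A. Then {A(S)}′ = 2A(S, Q). By (7), $A(S,\varphi)=(2\Gamma)^{-1}\int c^2\rho\varphi\,dt$. Taking difference quotients in each argument and using ∂ₛQ = −1/ρ, we get

$$\{A(S)\}''=2A(Q)-2,\qquad \{D(S)\}''=2D(Q)-2G . \tag{24}$$

As s → 0, $R=o(s^{1/2})$, so R² and RR′ tend to zero. Also D(S) ≤ R² and D(Q) ≤ 2𝓔 ≤ R′² + C. The Cauchy–Schwarz inequality for D gives

$$|\{D(S)\}'|\le2\{D(S)D(Q)\}^{1/2}\to0 .$$

Thus D(S), A(S), and their first derivatives vanish at zero. The right sides in (24) are integrable near zero, because R′ is square integrable and 1 + G = −RR″. Integrating twice,

$$A(S)/s^2=\overline{A(Q)}-1,\qquad D(S)/s^2=\overline{D(Q)}-\bar G .$$

Now D(Q) = 2𝓔 − 2P ≥ 2𝓔 − 2G, and 𝓔 is nonincreasing on (0, 1/2). This gives the inequality in (9).

For (10), Jensen's inequality gives

$$-\log R\le-\langle\log(h\rho)\rangle\le\log|R''| .$$

The bar average of the left side is at least −log R(s) = τ − log(R/s). For the right side, write log|R″(r)| = log{r|R″(r)|} + log(1/r). We have $\int_0^sr|R''(r)|\,dr=R-sR'\le R$, and the bar average of log(1/r) is τ + 3/2. By Jensen's inequality again, the bar average of log|R″| is at most log(2R/s) + τ + 3/2. With (23), this gives

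$$|A(S)/s^2-2\tau|\le2|\log(R/s)|+C .$$

The area of $K_\tau$ is ΓA(S)/s², by the formula for area in terms of the support function. For s ≤ 1/2, $K_\tau$ contains a fixed disc about the origin. Its area is therefore at least a constant multiple of its diameter, and hence of R/s. It follows that R/s = O(τ). Since R/s is also bounded below, (10) follows. ∎

**Proof of Lemma 5.6.** For j = 0, 1, 2, the Lebesgue densities of the signed measures $E\{(b^\top X)^j;\theta^\top X\in dx\}$ converge in L¹. So the conditional variance functions converge in measure with respect to the limiting law of θᵀX. The laws of θᵀX converge in total variation. Hence the constants aₙ converge in measure to the limiting conditional variance function, which must be constant. ∎

### 5.2. Two Supplementary Lemmas

The first lemma is a low-regularity relative of the classical theorem that a connected surface consisting of umbilic points has constant curvature.

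**LEMMA 5.7.** *Let φ and ψ be convex functions on a disc in ℝ² whose distributional Hessians are locally integrable. Suppose that ∇²φ is positive definite almost everywhere, with a bounded ratio of eigenvalues, and that ∇²ψ = λ∇²φ for a bounded function λ. Then λ is constant almost everywhere. Moreover, ∇φ is continuous and is differentiable almost everywhere.*

**Proof.** For a mollification $\varphi_\varepsilon$, the integral of $\det\nabla^2\varphi_\varepsilon$ over a compact set is the area of its image under $\nabla\varphi_\varepsilon$. This is bounded in ε. By Fatou's lemma, det ∇²φ is locally integrable. Since |∇²φ|² ≤ C det ∇²φ, both gradients belong to $W^{1,2}_{\rm loc}$, and ∇φ is a nonconstant quasiregular map.

We use the following standard facts (Astala, Iwaniec, and Martin, 2009, Chs. 3 and 5). A nonconstant planar quasiregular map is continuous, open, differentiable almost everywhere, and has discrete fibers. If it is injective, it and its inverse are quasiconformal. Such maps preserve null sets, and composition with them preserves $W^{1,2}_{\rm loc}$ and obeys the chain rule.

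If the gradient of a convex function agrees at two points, it is constant on the segment between them. Discreteness therefore makes ∇φ injective. The map m = ∇ψ ∘ (∇φ)⁻¹ lies in $W^{1,2}_{\rm loc}$ on a connected open set. Its derivative is μI, where μ = λ ∘ (∇φ)⁻¹. In the sense of distributions,

$$\partial_2\mu=\partial_2\partial_1m_1=\partial_1\partial_2m_1=0,$$

and likewise ∂₁μ = 0. Hence μ and λ are constant. ∎

With γ = 1, the inequality in the next lemma is the isoperimetric inequality of Gage (1983, 1993), and the bisection in the proof follows his idea. The proof of Theorem 3.2 needs γ > 1.

**LEMMA 5.8.** *We have D(φ) ≥ 0 for every continuously differentiable 2π-periodic φ. There is also a constant γ > 1, depending only on h, with the following property. If φ is twice continuously differentiable and ϱ = h(φ″ + φ)/c² is positive, then*

$$\{\langle\varrho\rangle\langle1/\varrho\rangle-1\}A(\varphi)\ge\gamma D(\varphi).$$

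**Proof.** Put u = φ/h and R = ⟨u⟩, and write A = A(φ) and D = D(φ). Adding a cos t + b sin t to φ changes none of R, A, D, and ϱ.

For each t₀ there is a unique such addition for which φ(t₀) = φ(t₀ + π) and uc² has equal integrals over the two half circles with these endpoints. Indeed, the coefficient of cos(t − t₀) settles the first requirement, and that of sin(t − t₀) then settles the second. The addition is continuous and π-periodic in t₀. The difference between the integrals of φ² − φ′² over the two halves changes sign when t₀ is replaced by t₀ + π. Choose t₀ at which it vanishes.

Extend the restriction of φ to either half π-periodically, and call the result φ₁. It has the same R and A as φ. Let t lie in that half, and put r = u(t). The function φ₁ − rh vanishes at t and at t + π. Wirtinger's inequality on two intervals of length π gives

$$0\ge A(\varphi_1-rh)=A-2rR+r^2=(r-R)^2-D .$$

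Thus e = D − (u − R)² is nonnegative everywhere. In particular, D ≥ 0.

Integration by parts and h(h″ + h) = c² give

$$\frac1{2\Gamma}\int_0^{2\pi}h^2u'^2\,dt=D+\langle(u-R)^2\rangle\le2D .$$

The function u − R has a zero. By the Cauchy–Schwarz inequality, (u − R)² ≤ D/2 on an interval about this zero whose length depends only on h. Hence ⟨e⟩ ≥ ηD for some η > 0 depending only on h.

Now let ϱ > 0. Integration by parts gives ⟨ϱ⟩ = R and ⟨ϱu⟩ = A. Here A > 0, since it is a positive multiple of the area of a convex body. So D < R² and 0 < u < 2R. Put m = u² + e = 2Ru − A. Then m ≤ 4R², ⟨ϱm⟩ = RA, and

$$m^{1/2}-u=\frac{e}{m^{1/2}+u}\ge\frac e{4R}.$$

By the Cauchy–Schwarz inequality,

$$RA\langle1/\varrho\rangle\ge\langle m^{1/2}\rangle^2\ge\Big(R+\frac{\eta D}{4R}\Big)^2\ge A+\Big(1+\frac\eta2\Big)D .$$

The lemma follows with γ = 1 + η/2. ∎

## REFERENCES

Astala, K., T. Iwaniec, & G. Martin (2009) *Elliptic Partial Differential Equations and Quasiconformal Mappings in the Plane*. Princeton University Press.

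Böröczky, K.J., E. Lutwak, D. Yang, & G. Zhang (2013) The logarithmic Minkowski problem. *Journal of the American Mathematical Society* 26, 831–852.

Bryc, W. (1995) *The Normal Distribution: Characterizations with Applications*. Springer.

Constantin, P., W. E, & E.S. Titi (1994) Onsager's conjecture on the energy conservation for solutions of Euler's equation. *Communications in Mathematical Physics* 165, 207–209.

Cook, R.D. & S. Weisberg (1991) Comment on "Sliced inverse regression for dimension reduction." *Journal of the American Statistical Association* 86, 328–332.

Cule, M. & R. Samworth (2010) Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density. *Electronic Journal of Statistics* 4, 254–270.

Dong, Y. & B. Li (2010) Dimension reduction for non-elliptically distributed predictors: Second-order methods. *Biometrika* 97, 279–294.

Eaton, M.L. (1986) A characterization of spherical distributions. *Journal of Multivariate Analysis* 20, 272–276.

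Gage, M.E. (1983) An isoperimetric inequality with applications to curve shortening. *Duke Mathematical Journal* 50, 1225–1229.

Gage, M.E. (1993) Evolving plane curves by curvature in relative geometries. *Duke Mathematical Journal* 72, 441–466.

Hall, P. & K.-C. Li (1993) On almost linearity of low dimensional projections from high dimensional data. *Annals of Statistics* 21, 867–889.

Hardin, C.D. (1982) On the linearity of regression. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 61, 293–302.

Hoeffding, W. (1953) On the distribution of the expected values of the order statistics. *Annals of Mathematical Statistics* 24, 93–100.

Hristache, M., A. Juditsky, & V. Spokoiny (2001) Direct estimation of the index coefficient in a single-index model. *Annals of Statistics* 29, 595–623.

Kelker, D. (1970) Distribution theory of spherical distributions and a location-scale parameter generalization. *Sankhyā, Series A* 32, 419–430.

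Koshevoy, G. & K. Mosler (1997) Zonoid trimming for multivariate distributions. *Annals of Statistics* 25, 1998–2017.

Leeb, H. (2013) On the conditional distributions of low-dimensional projections from high-dimensional data. *Annals of Statistics* 41, 464–483.

Li, K.-C. (1991) Sliced inverse regression for dimension reduction. *Journal of the American Statistical Association* 86, 316–327.

Ma, Y. & L. Zhu (2012) A semiparametric approach to dimension reduction. *Journal of the American Statistical Association* 107, 168–179.

Mycielski, J. (1964) Independent sets in topological algebras. *Fundamenta Mathematicae* 55, 139–147.

Wang, X.-J. (2011) Convex solutions to the mean curvature flow. *Annals of Mathematics* 173, 1185–1239.

Xia, Y. (2006) Asymptotic distributions for two estimators of the single-index model. *Econometric Theory* 22, 1112–1137.

Xia, Y., H. Tong, W.K. Li, & L.-X. Zhu (2002) An adaptive estimation of dimension reduction space. *Journal of the Royal Statistical Society, Series B* 64, 363–410.
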